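\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ct}{\widetilde{C}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\M}{\mathscr{M}_\gamma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the convergence of circulant and skew-circulant splitting for Sylvester equations: a proof without diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the convergence theorem of Liu, Zhang, Ferreira and Zhang for the circulant and skew-circulant splitting (CSCS) iteration, applied to a Sylvester equation $AX+XB=C$ with Toeplitz coefficients. The proof covers both the bound for the convergence factor, with no definiteness assumption, and convergence for all positive shifts when one splitting factor is positive definite and the other is positive semi-definite. It rests on a symmetry: the matrices that are extremal for a half-step span a space of extremals that is invariant under cyclic shifts of rows and columns, so one of them is an eigenvector. Neither the Fourier transform, nor the spectral theorem, nor the spectral radius criterion for convergence is needed.
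\end{abstract}

\section{Introduction}

Given $A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{m\times m}$ and $C\in\mathbb{C}^{n\times m}$, the continuous Sylvester equation asks for a matrix $X\in\mathbb{C}^{n\times m}$ with
\begin{equation}\label{sylvester}
AX+XB=C.
\end{equation}
Control theory and the discretization of partial differential equations are two of its main sources (see, e.g., \cite{Simoncini}).

Problems of moderate size can be solved directly, for instance by the Bartels--Stewart algorithm \cite{BS}. For larger ones, a common strategy is to split the coefficients into two parts and to alternate between them, as in the method of Peaceman and Rachford \cite{PR}. Bai, Golub and Ng paired a skew-Hermitian part with a Hermitian \cite{BGN03} or a normal \cite{BGN07} part, and these splittings were adapted to \eqref{sylvester} in \cite{Bai,ZM}. For Toeplitz linear systems, Ng \cite{Ng} introduced the circulant and skew-circulant splitting (CSCS) iteration. Liu, Zhang, Ferreira and Zhang extended it to \eqref{sylvester} with Toeplitz $A$ and $B$. Their main result \cite[Theorem 4.1]{LZFZ} bounds the spectral radius of the iteration matrix in terms of the eigenvalues of the two splitting factors, and deduces convergence under a positivity hypothesis.

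The proof in \cite{LZFZ} uses a similarity transformation to reduce the bound to the spectral norms of two Cayley transforms. It then relies on three tools:
\begin{enumerate}
\item[(i)] the unitary diagonalization of circulant and skew-circulant matrices;
\item[(ii)] the rules for Kronecker products, which carry this structure over to the splitting factors of order $mn$;
\item[(iii)] the theorem that the powers of a matrix with spectral radius less than one tend to zero.
\end{enumerate}
The shortest other route that we know is to check that the splitting factors are normal and to apply the general theory of alternating iterations, as presented for positive semi-definite factors by Masoudi and Salkuyeh \cite[Remark 3.1 and Theorem 3.1]{MS}. This replaces (i) by the spectral theorem for normal matrices. Convergence alone can be obtained without diagonalization from the inequality known as Kellogg's lemma \cite{Kellogg}, but that inequality does not give the eigenvalue bound.

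In this paper we prove the whole theorem without (i)--(iii) and without the spectral theorem. The proof consists of one symmetry argument (Lemma~\ref{key}), which treats the circulant and the skew-circulant factor at once, and one chain of inequalities. It takes two facts for granted: a continuous real function attains its maximum on a finite-dimensional sphere, and a linear map of a nonzero finite-dimensional complex space into itself has an eigenvector. The earlier proofs already use these facts in the usual definitions of the spectral norm and the spectral radius. Those proofs are also short once their tools are granted. The simplification offered here is that the tools are removed and the argument stays short.

Several ingredients are not new. The inequality in Lemma~\ref{key} is known for normal matrices \cite[Remark 3.1]{MS}. Chaining two such inequalities in a weighted norm is classical for alternating iterations; see \cite{BGN03,Kellogg} and \cite[(3.5)]{MS}. Maximizing a Rayleigh quotient and locating an eigenvector in an invariant subspace are textbook devices \cite{HJ}. Our contribution is to apply these devices to row and column shifts, so that the CSCS bound follows directly from the definition of the splitting. We have not seen this argument in the literature on the method.

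Section 2 fixes the notation and proves the lemma, section 3 recalls the iteration, and section 4 contains the convergence theorem and its corollary.

\section{Basic definitions and preliminary results}

We work in $\mathbb{C}^{n\times m}$ with the Frobenius norm $\|X\|=\sqrt{\tr(X^*X)}$, which is the Euclidean norm of the vector obtained by stacking the columns of $X$. A linear map $\K$ of this space is identified with the matrix of order $mn$ that represents it on stacked columns. Its spectrum is $\lambda(\K)$ and its spectral radius is $\rho(\K)$. For $\gamma>0$ with $\gamma I+\K$ invertible, we put
\[
q_\gamma(\K)=\max_{\mu\in\lambda(\K)}\left|\frac{\gamma-\mu}{\gamma+\mu}\right|.
\]

A square matrix $K$, Hermitian or not, is called positive definite if $\re(z^*Kz)>0$ for all $z\neq0$, and positive semi-definite if $\re(z^*Kz)\ge0$ for all $z$. Taking $z$ to be an eigenvector shows that the eigenvalues then have positive, respectively nonnegative, real part.

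A Toeplitz matrix $T=(t_{j-k})_{j,k=1}^n$ satisfying $t_{l-n}=\varepsilon t_l$ for $1\le l<n$ is circulant if $\varepsilon=1$ and skew-circulant if $\varepsilon=-1$. For either sign, define the cyclic shift $P_n$ on the standard basis by
\[
P_ne_j=e_{j+1}\quad(j<n),\qquad P_ne_n=\varepsilon e_1 .
\]
For $0\le l<n$, the $(j,k)$ entry of $P_n^{\,l}$ is $1$ if $j-k=l$, is $\varepsilon$ if $j-k=l-n$, and is $0$ otherwise. The definition therefore says that
\begin{equation}\label{poly}
T=t_0I+t_1P_n+\cdots+t_{n-1}P_n^{\,n-1}.
\end{equation}

\begin{lemma}\label{key}
Let $G\in\mathbb{C}^{n\times n}$ and $H\in\mathbb{C}^{m\times m}$ be both circulant or both skew-circulant, and let $\K X=GX+XH$. If $\gamma>0$ and $\gamma I+\K$ is invertible, then
\[
\|(\gamma I-\K)X\|\le q_\gamma(\K)\,\|(\gamma I+\K)X\|\qquad\text{for all }X\in\mathbb{C}^{n\times m}.
\]
\end{lemma}

\begin{proof}
Let $r$ be the maximum of $\|(\gamma I-\K)X\|/\|(\gamma I+\K)X\|$ on the unit sphere. Then
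\[
f(X)=r^2\|(\gamma I+\K)X\|^2-\|(\gamma I-\K)X\|^2
\]
is nonnegative, and its zero set $W$ contains a nonzero matrix. The set $W$ is a subspace, because $f(cX)=|c|^2f(X)$ and, by the parallelogram law,
\[
0\le f(X+Y)\le f(X+Y)+f(X-Y)=2f(X)+2f(Y).
\]

By \eqref{poly}, $G$ is a polynomial in $P_n$ and $H$ is a polynomial in $P_m$. The shifts $X\mapsto P_nX$ and $X\mapsto XP_m$ therefore commute with $\K$. They also preserve the norm, since they permute the entries of $X$ up to sign. Hence they preserve $f$ and map $W$ into itself. So does $\K$, which is a linear combination of their powers.

It follows that $W$ contains some $X\neq0$ with $\K X=\mu X$. For this matrix, $f(X)=0$ reads $r|\gamma+\mu|=|\gamma-\mu|$, and thus $r\le q_\gamma(\K)$.
\end{proof}

\section{CSCS iteration}

Let $A$ and $B$ be Toeplitz, and write
\begin{equation}\label{split}
A=C_A+S_A,\qquad B=C_B+S_B,
\end{equation}
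with $C_A,C_B$ circulant and $S_A,S_B$ skew-circulant. Explicit splittings are given in \cite{LZFZ,Ng}, and what follows holds for any choice. The two splitting factors of the Sylvester equation are the maps
\begin{equation}\label{factors}
\Ct X=C_AX+XC_B,\qquad \St X=S_AX+XS_B.
\end{equation}
On stacked columns they are the matrices $I_m\otimes C_A+C_B^T\otimes I_n$ and $I_m\otimes S_A+S_B^T\otimes I_n$ of \cite{LZFZ}; we mention this only to match the notation. Equation \eqref{sylvester} becomes $(\Ct+\St)X=C$.

\medskip
\noindent\textbf{CSCS iteration method \cite{LZFZ}.}
\textit{Choose $X^{(0)}\in\mathbb{C}^{n\times m}$ and $\alpha,\beta>0$, and set $\gamma=\alpha+\beta$. For $k=0,1,2,\ldots$, determine $X^{(k+\frac12)}$ and $X^{(k+1)}$ from}
\begin{equation}\label{cscs}
\begin{cases}
(\gamma I+\Ct)X^{(k+\frac12)}=(\gamma I-\St)X^{(k)}+C,\\[2pt]
(\gamma I+\St)X^{(k+1)}=(\gamma I-\Ct)X^{(k+\frac12)}+C.
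\end{cases}
\end{equation}

Since $(\gamma I\pm\Ct)X=(\alpha I\pm C_A)X+X(\beta I\pm C_B)$, and likewise for $\St$, the scheme \eqref{cscs} is at once the matrix form and the vectorized form of the method in \cite{LZFZ}. It is \emph{well defined} precisely when $\gamma I+\Ct$ and $\gamma I+\St$ are invertible.

\section{Convergence results}

We can now prove \cite[Theorem 4.1]{LZFZ}.

\begin{theorem}\label{main}
Let $A$ and $B$ be Toeplitz matrices with splittings \eqref{split}, let $\Ct$ and $\St$ be given by \eqref{factors}, and let $\gamma=\alpha+\beta$ with $\alpha,\beta>0$.
\begin{enumerate}
\item[\rm(a)] Whenever the scheme \eqref{cscs} is well defined, its iteration matrix is
\[
\M=(\gamma I+\St)^{-1}(\gamma I-\Ct)(\gamma I+\Ct)^{-1}(\gamma I-\St),
\]
and
\[
\rho(\M)\le\sigma_\gamma:=
\max_{\mu\in\lambda(\Ct)}\left|\frac{\gamma-\mu}{\gamma+\mu}\right|\cdot
\max_{\nu\in\lambda(\St)}\left|\frac{\gamma-\nu}{\gamma+\nu}\right|.
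\]
\item[\rm(b)] Suppose that one of $\Ct$, $\St$ is positive definite and the other is positive semi-definite. Then, for every $\gamma>0$, the scheme is well defined and $\sigma_\gamma<1$. Equation \eqref{sylvester} has a unique solution $X^\star$, and $X^{(k)}\to X^\star$ for every $X^{(0)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Eliminating $X^{(k+\frac12)}$ from \eqref{cscs} gives $X^{(k+1)}=\M X^{(k)}+D$, where $D$ is independent of $k$ and linear in $C$. As $\gamma I+\St$ is invertible, $\|E\|_\gamma=\|(\gamma I+\St)E\|$ is a norm. Given $E$, put $Y=(\gamma I+\Ct)^{-1}(\gamma I-\St)E$. Lemma~\ref{key}, applied to $\Ct$ and then to $\St$, yields
\begin{equation}\label{chain}
\|\M E\|_\gamma=\|(\gamma I-\Ct)Y\|
\le q_\gamma(\Ct)\,\|(\gamma I+\Ct)Y\|
=q_\gamma(\Ct)\,\|(\gamma I-\St)E\|
\le\sigma_\gamma\|E\|_\gamma .
\end{equation}
Letting $E$ run over the eigenvectors of $\M$, we obtain $\rho(\M)\le\sigma_\gamma$.

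(b) The eigenvalues of both factors have nonnegative real part, so $-\gamma$ is not among them and the scheme is well defined. The identity $|\gamma+\mu|^2-|\gamma-\mu|^2=4\gamma\re\mu$ gives $q_\gamma<1$ for the definite factor and $q_\gamma\le1$ for the other. Thus $\sigma_\gamma<1$.

Any solution of $(\Ct+\St)X=C$ is left fixed by both half-steps in \eqref{cscs}. For $C=0$ this means $\M X=X$, which forces $X=0$ by \eqref{chain}. Hence $\Ct+\St$ is invertible, and $X^\star$ exists and is unique for every $C$. Subtracting $X^\star=\M X^\star+D$ from the recursion and using \eqref{chain} repeatedly, we find
\[
\|X^{(k)}-X^\star\|_\gamma\le\sigma_\gamma^{\,k}\,\|X^{(0)}-X^\star\|_\gamma\longrightarrow0. \qedhere
\]
\end{proof}

The sufficient condition on the four individual matrices \cite[Corollary 4.2]{LZFZ} also follows without Kronecker products.

\begin{corollary}
Suppose that $C_A$, $C_B$, $S_A$ and $S_B$ are positive semi-definite and that at least one of them is positive definite. Then \eqref{cscs} converges to the unique solution of \eqref{sylvester} for all $\alpha,\beta>0$ and all $X^{(0)}$.
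\end{corollary}

\begin{proof}
For $(G,H)=(C_A,C_B)$ or $(S_A,S_B)$ we have
\[
\re\tr\big(X^*(GX+XH)\big)=\sum_u\re(u^*Gu)+\sum_v\re(v^*Hv),
\]
where $u$ runs over the columns of $X$ and $v$ over those of $X^*$. Every term is nonnegative. If $G$ or $H$ is positive definite and $X\ne0$, then some term is positive. So Theorem~\ref{main}(b) applies.
\end{proof}

\begin{remark}
The requirement in Theorem~\ref{main}(a) that the scheme be well defined is implicit in \cite{LZFZ}, since neither $\M$ nor $\sigma_\gamma$ exists without it. In part (b) we used only the signs of the real parts of the eigenvalues. The proof is therefore unchanged if the definiteness hypothesis is stated in terms of those signs.
\end{remark}

\section{Conclusions}

We have proved the CSCS convergence theorem in full from a single structural property: each splitting factor is a linear combination of norm-preserving shifts that commute with it. This property forces the worst case of each half-step estimate to occur at an eigenvector. The resulting inequality \eqref{chain} then gives the spectral radius bound, the unique solvability of the equation and an error bound at every step. The Fourier transform is what makes the iteration fast to carry out, but the convergence proof does not depend on it.

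\end{document}
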